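# Adaptive Minimax Test of Independence under Unknown Relabelling of the Axes

Claude

*Autonomous unpublished manuscript*

**Abstract**—We test the independence of the $d\ge2$ components of a random vector whose density on $[0,1]^d$ is Hölder smooth only after an unknown permutation of $k\le n$ equal pieces of each axis, $k$ being known. For sufficiently large Hölder and supremum bounds, we find the minimax $L_2$ rate of testing, logarithms included, for every smoothness and every error of the first kind $\alpha\in[e^{-n/2},1/2]$. For $\alpha\le1/\log n$ one test attains this rate without knowing the smoothness, and the lower bound shows exactly for which $k$ and $\alpha$ the adaptive rate of Yodé (2011) remains valid. At polynomial levels the rate has two regimes in $k$ when $d=2$ and four when $d>2$.

**Keywords:** independence testing, minimax lower bound, adaptation, unknown permutations, vanishing level.

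**Mathematics Subject Classification:** primary 62G10; secondary 62G20, 62C20.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent random vectors with a common density $f$ on $[0,1]^d$, $d\ge2$. Denote its marginals by $f_1,\dots,f_d$ and their product by $f_0$. We test
$$H_0\colon f=f_0\qquad\text{against}\qquad H_n\colon\|f-f_0\|_2\ge\psi_n$$
at a level $\alpha=\alpha_n$ that may tend to zero. Put $\ell=\log(1/\alpha)$ and $\ell^*=\ell+\log\log n$.

The minimax study of this problem began with Ingster [8]. Yodé treated vanishing levels, first for known Hölder smoothness $\beta$ [15] and then for unknown $\beta$ [16]. The adaptive rate given in [16], for $d>2$, $\beta>d/4$ and levels decreasing at most like a power $n^{-s}$ with $s<1$, is of order
$$\big(\sqrt{\ell^*}/n\big)^{2\beta/(4\beta+d)}.\tag{1}$$
The iterated logarithm is the price of adaptation found by Spokoiny [14], and it is absorbed once $\alpha\le1/\log n$. Kernel and permutation tests have since been analysed for $d=2$, low smoothness and other classes [1, 4, 9, 11].

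The hypothesis and the distance $\|f-f_0\|_2$ do not change when the values of each coordinate are relabelled by a measure-preserving bijection. Smoothness does change, so the assumption behind (1) includes knowledge of the right order on every axis. We ask how far the adaptation in [16] extends when this order is a further nuisance parameter. This is the situation of variables with many unordered categories, whose dependence is a smooth function of latent positions.

For densities that are smooth after a permutation of $k$ pieces of each axis, we find the minimax rate under Assumptions 1–3 below. At polynomial levels, (1) survives exactly as long as the pieces are no shorter, up to a constant, than the optimal bandwidth. Beyond that point a power of $k$ is lost. For $d=2$ the test on the full $k\times k$ table then stays optimal. For $d>2$ it is eventually beaten by a search over labellings, and two more regimes appear.

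The closest earlier work concerns estimation. Gao, Lu and Zhou [6] for graphons, and Lee and Wang [10] for tensors, estimate smooth arrays with unknown permutations by fitting block models; our search over groupings follows theirs. Diakonikolas *et al.* [5] find the dependence on the level for unstructured two-way tables. A difference between matrices and higher-order tensors is known in the detection of a rank-one spike [12]. Second moment bounds based on the overlap of two labellings appear there and, for block models, in [3]. Here the number of blocks grows with $n$ and is tied to the smoothness. To our knowledge the resulting testing rates are new. The proofs use no result of the papers above.

For $\kappa=(\beta,L,Q)$, let $\Sigma(\kappa)$ be the class of [16]. It consists of the densities $F\le Q$ on $\mathbb R^d$, supported in $[0,1]^d$, whose Taylor polynomial $p_y$ of order $\lfloor\beta\rfloor$ at any point $y$ satisfies $|F(x)-p_y(x)|\le L\|x-y\|^\beta$ for all $x$. Call the intervals $[(i-1)/k,i/k)$, $1\le i\le k$, *pieces*. A *relabelling* is a map $\tau(x)=(\tau_1(x_1),\dots,\tau_d(x_d))$ in which each $\tau_j$ permutes the pieces by translations. Put
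$$\Sigma_k(\kappa)=\{F\circ\tau\colon F\in\Sigma(\kappa),\ \tau\text{ a relabelling}\}.$$
Thus $\Sigma_1(\kappa)=\Sigma(\kappa)$.

**Assumption 1.** *The density $f$ belongs to $\Sigma_k(\kappa)$, where $k$ is known and $\kappa\in\Psi=[\beta_*,\beta^*]\times(0,L^*]\times(0,Q^*]$, $\beta_*>0$.*

**Assumption 2.** *We have $n\ge3(d+1)$, $1\le k\le n$ and $e^{-n/2}\le\alpha\le1/2$.*

**Assumption 3** (for the lower bound). *The class $\Sigma(\beta,L/2,Q/2)$ contains a product density $g$ equal to a constant $g_0>0$ on $[1/4,3/4]^d$.*

**Remark 1.** Assumption 3 holds for all large $L$ and $Q$. Some condition of this kind is needed, since $\Sigma(\kappa)$ is empty for small $L$.

## 2. MINIMAX AND ADAPTIVE MINIMAX FRAMEWORK

### 2.1. Minimax Testing Approach

A test $\Delta$ is a statistic with values in $\{0,1\}$, the value 1 meaning rejection. It has *level* $\alpha$ if $\mathbb P_f\{\Delta=1\}\le\alpha$ for every product density $f\in\Sigma_k(\kappa)$. Its error of the second kind is
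$$\gamma(\Delta,\kappa,\psi)=\sup\big\{\mathbb P_f\{\Delta=0\}\colon f\in\Sigma_k(\kappa),\ \|f-f_0\|_2\ge\psi\big\}.$$

**Definition 1.** A sequence $\psi_n$ is *attainable* if for every $\gamma_0>0$ there are $C>0$ and level-$\alpha_n$ tests $\Delta_n$ with $\limsup\gamma(\Delta_n,\kappa,C\psi_n)\le\gamma_0$. It is the *minimax rate* if, in addition, for some $C_*>0$ every sequence of level-$\alpha_n$ tests has $\liminf\gamma(\Delta_n,\kappa,C_*\psi_n)>0$.

### 2.2. Adaptive Minimax Approach

**Definition 2.** A family $\psi_n(\beta)$ is *attained adaptively* if the tests and the constant $C$ in Definition 1 can be chosen independently of $\kappa$, with both error bounds uniform over $\Psi$.

## 3. MAIN RESULTS

### 3.1. Minimax Rate

For $y>0$ put
$$\varphi_\beta(y)=\max\Big\{\big(\sqrt y/n\big)^{2\beta/(4\beta+d)},\ \sqrt{y/n}\Big\},\qquad \chi=\frac{(k^d\ell)^{1/4}}{\sqrt n},\qquad K=k\log\frac{en}{k}.$$
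The rates are
$$\rho_n(\beta)=\max\big\{\varphi_\beta(\ell),\ \min\{\chi,\varphi_\beta(K)\}\big\},\qquad \rho_n^*(\beta)=\max\{\rho_n(\beta),\varphi_\beta(\ell^*)\}.\tag{2}$$
Both are at most 1. The term $\chi$ is the cost of using the full table of $k^d$ cells, and $\varphi_\beta(K)$ is the cost of searching over labellings.

### 3.2. Adaptive Minimax Procedure

We use two lists of weighted partitions of $[0,1)^d$.

(a) For $0\le j\le J=\lceil\log_2n\rceil$, take the grid of cubes of side $1/(2^jk)$. Its weight is $1/3$ if $j=0$ and $1/(3J)$ otherwise.

(b) For $1\le r\le k$, divide the pieces of each axis into $r$ groups of $\lfloor k/r\rfloor$ or $\lceil k/r\rceil$ pieces, not necessarily adjacent. Take the products of groups as cells. Each of these at most $r^{kd}$ partitions has weight $1/(3kr^{kd})$.

The weights $w_{\mathcal C}$ sum to at most 1. If $\mathcal C$ has $N$ cells, their volumes lie in $[2^{-d}/N,2^d/N]$.

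Let $\nu=\lfloor n/(3(d+1))\rfloor$. From disjoint blocks of $d+1$ observations form $3\nu$ pairs $(Y_i,Y_i^0)$. The vector $Y_i$ is the first observation of the block, and the $j$th coordinate of $Y_i^0$ is the $j$th coordinate of its $(j+1)$th observation. All these vectors are independent, with $Y_i\sim f$ and $Y_i^0\sim f_0$.

For a partition $\mathcal C$ with $N$ cells put $\bar Q=\max(1,Q^*)^d$ and
$$x=\log\frac1{\alpha w_{\mathcal C}},\qquad\mu=\frac{2^{d+1}\bar Q\nu}{N},\qquad M=1+2\mu,\qquad\lambda=\min\Big\{\frac1{32M},\frac1\mu\sqrt{\frac xN}\Big\}.$$
Let $\nu_1,\nu_2$ be independent Poisson variables of mean $\nu$. If either exceeds $2\nu$, put $b=0$. Otherwise, for each cell $q$ let
$$D_q=\#\{i\le\nu_1\colon Y_i\in q\}-\#\{i\le\nu_2\colon Y_i^0\in q\},$$
let $a_q$ be $D_q$ clipped to $[-M,M]$, and let the function $b$ equal $\lambda a_q$ on $q$. Define
$$W_{\mathcal C}=\mathbb E_{\nu_1,\nu_2}\prod_{i=2\nu+1}^{3\nu}\big(1+b(Y_i)-b(Y_i^0)\big),\qquad\Delta^*=\mathbf 1\Big\{\sum_{\mathcal C}w_{\mathcal C}W_{\mathcal C}\ge\frac1\alpha\Big\}.$$
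The expectation is over $\nu_1,\nu_2$ only, so the test is not randomized. It uses neither $\beta$ nor $L$. The product is a betting statistic as in [13]. Learning a direction on one part of the sample and testing it on another follows [7].

**Theorem 1.** *Under Assumption 2, $\mathbb P_f\{\Delta^*=1\}\le\alpha$ for every product density $f$ on $[0,1]^d$.*

**Theorem 2** (Upper bound). *Under Assumptions 1 and 2, for every $A\ge1$ there is $C^*=C^*(A,d,\Psi)$ such that*
$$\sup_{\kappa\in\Psi}\gamma\big(\Delta^*,\kappa,C^*\rho_n^*(\beta)\big)\le\alpha^A.$$
*If $\beta$ is known, a level-$\alpha$ test satisfies this bound with $\rho_n(\beta)$ in place of $\rho_n^*(\beta)$.*

**Theorem 3** (Lower bound). *Under Assumptions 1–3 there is $C_*=C_*(d,\kappa,g_0)>0$ such that every level-$\alpha$ test, even one that uses $\kappa$, satisfies*
$$\gamma\big(\Delta,\kappa,C_*\rho_n(\beta)\big)\ge1-\alpha^{1/4}.$$

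Hence $\rho_n(\beta)$ is the minimax rate. It is attained adaptively whenever $\alpha\le1/\log n$, because then $\ell^*\le2\ell$. At larger levels the adaptive upper bound differs from the lower bound only by $\ell^*$ replacing $\ell$ in the first term, as in (1). We do not revisit the necessity of that replacement.

**Corollary 1.** *Let Assumptions 1–3 hold with $\alpha_n\le1/\log n$, and put $h_n=(\sqrt\ell/n)^{2/(4\beta+d)}$. The rate (1) is attainable on $\Sigma_k(\kappa)$ if and only if*
$$\ell=O\big(n^{d/(2\beta+d)}\big)\qquad\text{and}\qquad\min\{kh_n,\ K/\ell\}=O(1).$$

**Corollary 2.** *Let Assumptions 1–3 hold with $\ell=O(\log n)$ and $k=\lfloor n^a\rfloor$, $0\le a<1$. Put*
$$a_1=\frac2{4\beta+d},\qquad a_2=\frac{2d}{4\beta(d-1)+d^2},\qquad a_3=\frac d{2\beta+d}.$$
*For $d>2$ we have $a_1<a_2<a_3$, and the minimax rate is as follows.*

| Range | Minimax rate |
|---|---|
| $0\le a<a_1$ | $(\sqrt\ell/n)^{2\beta/(4\beta+d)}$ |
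| $a_1<a<a_2$ | $(k^d\ell)^{1/4}/\sqrt n$ |
| $a_2<a<a_3$ | $(\sqrt{k\log n}/n)^{2\beta/(4\beta+d)}$ |
| $a_3<a<1$ | $\sqrt{k\log n/n}$ |

*For $d=2$ the first row holds for $a<a_1$ and the second for all $a_1<a<1$.*

**Remark 2.** The third row is (1) with $\log\log n$ replaced by $k\log n$. In the last two rows the level can be lowered to $e^{-K}$ without changing the rate, provided $K\le n/2$. In every dimension, $\rho_n\to0$ if and only if $k=o(n)$ and $\ell=o(n)$, although the table has $k^d$ cells. List (b) is exponentially long, and we make no claim of computational efficiency.

## 4. PROOFS OF THEOREMS

The letters $C,c$ denote positive constants that may change from line to line and do not depend on $n,k,\alpha$. In Sections 4.1–4.3 they depend only on $d$ and $\Psi$. Solving for $\rho$ shows that, with $r=\rho^{-1/\beta}$,
$$\rho\ge\varphi_\beta(y)\iff n\rho^2\ge\max\big\{\sqrt{r^dy},\,y\big\},\tag{3}$$
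and the same equivalence holds with both inequalities reversed.

### 4.1. Proof of Theorem 1

Since $|b|\le1/32$, each $W_{\mathcal C}$ is positive. If $f=f_0$, then given $b$ the factors defining $W_{\mathcal C}$ are independent with mean 1. Hence $\mathbb E_f\sum w_{\mathcal C}W_{\mathcal C}\le1$, and Markov's inequality applies. □

### 4.2. The Test Statistic under the Alternative

Write $\Pi$ for the $L_2$ projection onto the functions that are constant on the cells of a given partition. The first lemma is a version for arbitrary boxes of a known fact, see [2].

**Lemma 1.** *Let $F\in\Sigma(\kappa)$, $\kappa\in\Psi$, and $R=F-F_0$. For a partition of the unit cube into boxes with sides at most $h\le2$,*
$$\|\Pi R\|_2\ge\tfrac12\|R\|_2-Ch^\beta.$$

*Proof.* Fix a large constant $\Lambda\ge1$. If $\Lambda h>1$, the claim follows from $\|R\|_2\le C$. Otherwise tile the unit cube by cubes $I$ of side $H\in[\Lambda h,2\Lambda h]$, and let $3I$ be the concentric cube of side $3H$.

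On $3I$, the function $F$ is within $CH^\beta$ of a Taylor polynomial. So is each marginal, as one sees by expanding $F$ in one variable and integrating over the others. The marginals are bounded by $Q$. Therefore $|R-p_I|\le CH^\beta$ on $3I$ for a polynomial $p_I$ of degree at most $\beta^*$ in each variable. Equivalence of norms on such polynomials gives
$$\sup_{3I}\|\nabla p_I\|\le CH^{-1-d/2}\|p_I\|_{L_2(I)}\le CH^{-1-d/2}\|R\|_{L_2(I)}+CH^{\beta-1}.$$
A box that meets $I$ lies in $3I$. Hence, on $I$,
$$|R-\Pi R|\le C\Lambda^{-1}H^{-d/2}\|R\|_{L_2(I)}+CH^\beta.$$
Squaring, integrating and summing over $I$ yields $\|R-\Pi R\|_2\le C\Lambda^{-1}\|R\|_2+CH^\beta$, with $C$ free of $\Lambda$. Take $\Lambda\ge2C$. □

**Lemma 2.** *For each $A\ge1$ there is $C_A$ with the following property. Let $f\in\Sigma_k(\kappa)$, $\kappa\in\Psi$, $R=f-f_0$, and let $\mathcal C$ be a listed partition. If*
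$$T:=n\|\Pi R\|_2^2\ge C_A\big(\sqrt{Nx}+x\big),$$
*then $\mathbb E_f(1/W_{\mathcal C})\le e^{-(A+1)x}$.*

*Proof.* We have $f,f_0\le\bar Q$, so $\nu\int_q(f+f_0)\le\mu$ for every cell. Put $\eta_q=\nu\int_qR$; then $|\eta_q|\le\mu$.

For $|z|\le1/2$ we have $(1+z)^{-1}\le1-z+2z^2$. Thus, given $b=\lambda\sum a_q\mathbf 1_q$, the reciprocal of the product defining $W_{\mathcal C}$ has expectation at most $\exp\sum_q(-\lambda\eta_qa_q+4\mu\lambda^2a_q^2)$.

Extend the first $2\nu$ pairs to an infinite independent sequence, so that $D_q$ is defined for all $\nu_1,\nu_2$. The $D_q$ are then independent. Each is a difference $U-V$ of independent Poisson variables, with $\mathbb ED_q=\eta_q$ and $\mathbb E(U+V)\le\mu$. By Jensen's inequality and $\mathbb P\{\nu_1>2\nu\}\le e^{-\nu/3}$,
$$\mathbb E_f(1/W_{\mathcal C})\le\prod_q\mathbb E\exp\big(-\lambda\eta_qa_q+4\mu\lambda^2a_q^2\big)+2e^{-\nu/3}.\tag{4}$$
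Fix a cell and drop its index. Put $\xi=D-\eta$, so that $\mathbb Ee^{t\xi}\le e^{\mu t^2}$ for $|t|\le1$. Note that $\mu\lambda\le1/64$.

*The linear term.* By symmetry suppose $\eta\ge0$. When $\mathbb EU=\mathbb EV$ we have $\mathbb Ea=0$. As $\mathbb EU$ increases to its true value, the derivative of $\mathbb Ea$ is the expected increment of the clipping function from $D$ to $D+1$. This is at least $\mathbb P\{|D|\le2\mu\}\ge1/2$. Hence $\eta\,\mathbb Ea\ge\eta^2/2$.

Clipping is 1-Lipschitz. With primes denoting independent copies, for $|t|\le1$,
$$\mathbb Ee^{t(a-\mathbb Ea)}\le\mathbb E\cosh t(a-a')\le\mathbb E\cosh t(\xi-\xi')\le e^{2\mu t^2}.$$
Consequently
$$\mathbb Ee^{-2\lambda\eta a}\le\exp(-\lambda\eta^2+8\mu\lambda^2\eta^2).\tag{5}$$

*The quadratic term.* We claim that
$$\mathbb Ee^{8\mu\lambda^2a^2}\le\exp(16\mu\lambda^2\eta^2+C\mu^2\lambda^2).\tag{6}$$
If $\mu<1$, then $a^2\le3(U+V)$, and (6) follows from the Poisson generating function.

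If $\mu\ge1$, put $\Xi=(a-\eta)^2/M$. We have $|a-\eta|\le\min(|\xi|,2M)$ and
$$\mathbb P\{|\xi|\ge z\}\le2\exp\big(-\min\{z^2/(4\mu),z/2\}\big).$$
These give $\mathbb P\{\Xi\ge y\}\le2e^{-y/4}$, and so $\mathbb Ee^{\Xi/8}\le3$. Since $128\mu\lambda^2M\le1$, Jensen's inequality gives $\mathbb Ee^{16\mu\lambda^2M\Xi}\le3^{128\mu\lambda^2M}$. Now (6) follows from $a^2\le2\eta^2+2M\Xi$ and $M\le3\mu$.

*Conclusion.* By (5), (6) and the Cauchy–Schwarz inequality, each factor in (4) is at most $\exp(-\lambda\eta_q^2/4+C\mu^2\lambda^2)$. Moreover $N\mu^2\lambda^2\le x$ and
$$\sum_q\eta_q^2\ge2^{-d}\nu^2N^{-1}\|\Pi R\|_2^2\ge c\mu T.$$
So the product in (4) is at most $\exp(-c\lambda\mu T+Cx)$.

Take $C_A\ge1$. If $\lambda=\mu^{-1}\sqrt{x/N}$, then $\lambda\mu T\ge C_Ax$. Otherwise $\lambda\mu\ge c\min(1,\mu)$. Since $T\le2\bar Qn$, we have $\mu\ge cT/N$, whence $\lambda\mu T\ge c\min(T,T^2/N)\ge cC_Ax$. Also $\nu\ge cT\ge cC_Ax$. As $x\ge\log6$, the lemma follows from (4) for large $C_A$. □

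### 4.3. Proof of Theorem 2

Let $f=F\circ\tau$ and $\|f-f_0\|_2\ge C^*\rho$, where $\rho=\rho_n^*(\beta)$. Then $f-f_0=(F-F_0)\circ\tau$. Put $r_*=\rho^{-1/\beta}$, so that $1\le r_*\le n$. We find a listed partition that $\tau$ maps to boxes with sides at most $2/r_*$, and for which
$$\sqrt{Nx}+x\le Cn\rho^2.\tag{7}$$

*Case $k<r_*$.* Take the grid with $r_*\le2^jk<2r_*$; here $1\le j\le J$. The map $\tau$ permutes its cubes. We have $N\le(2r_*)^d$ and $x\le C\ell^*$, so (7) follows from (3) with $y=\ell^*$.

*Case $k\ge r_*$ and $\rho\ge\chi$.* Take the grid with $j=0$. Then $N=k^d$ and $x\le C\ell$, while $n\rho^2\ge\max\{\sqrt{k^d\ell},\ell\}$.

*Case $k\ge r_*$ and $\rho<\chi$.* Now (2) forces $\rho\ge\varphi_\beta(K)\ge\sqrt{k/n}$. Put $r=\lceil r_*\rceil\le k$. On axis $j$, take as groups the preimages under $\tau_j$ of $r$ consecutive runs of pieces. Then $N\le(2r_*)^d$. Since $\log r\le C\log(en/k)$,
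$$x=\ell+\log(3k)+kd\log r\le C(\ell+K).$$
Apply (3) with $y=\ell$ and with $y=K$ to obtain (7).

In each case Lemma 1 gives $\|\Pi(f-f_0)\|_2\ge(C^*/2-C)\rho$. For large $C^*$, Lemma 2 applies by (7), and
$$\mathbb P_f\{\Delta^*=0\}\le\mathbb P_f\{W_{\mathcal C}<e^x\}\le e^{-Ax}\le\alpha^A.$$

If $\beta$ is known, take $\rho=\rho_n(\beta)$. Among the grids with $j\ge1$ keep only the one required by the first case, with weight $1/3$. Then $x\le C\ell$ in that case, and the proof is otherwise unchanged. □

### 4.4. Exponential Inequalities for Random Signed Permutations

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius product and norm, and $|B|_\infty$ is the largest absolute entry.

**Lemma 3.** *Let $P,P_1,\dots,P_m$ be independent uniform signed permutation matrices of order $r\ge2$.*

(i) *For any matrix $B$,*
$$\mathbb Ee^{\langle B,P\rangle}\le\exp\Big(\frac e{2r}\,e^{|B|_\infty}\|B\|_F^2\Big).$$

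(ii) *Let $S=\sum_{i=1}^mv_iP_i$ with $0\le v_i\le1$, and let $\zeta=\|S\|_F^2/(mr)$. Then $\zeta\le m$, and $\mathbb Ee^{u\zeta}\le e^{2u}$ for $0\le u\le(r\log r)/16$.*

*Proof.* (i) Put $z_{ab}=\cosh B(a,b)-1\ge0$. Averaging over the signs leaves $\mathbb E\prod_a(1+z_{a,\pi(a)})$, with $\pi$ a uniform permutation. The probability that $\pi$ takes $t$ prescribed values at $t$ given points is at most $(r-t)!/r!\le(e/r)^t$. Expanding the product therefore bounds the expectation by $\prod_a(1+\frac er\sum_bz_{ab})$. Finally, $\cosh z-1\le z^2e^{|z|}/2$.

(ii) The first claim is the triangle inequality. Let $S^{(i)}$ be the partial sums. Then $|S^{(i)}|_\infty\le m$ and
$$\|S^{(i)}\|_F^2\le\|S^{(i-1)}\|_F^2+2v_i\langle S^{(i-1)},P_i\rangle+r.$$
Let $0\le t\le2u/(mr)$, so that $tm\le(\log r)/8$. By (i),
$$\mathbb E\big[e^{t\|S^{(i)}\|_F^2}\mid S^{(i-1)}\big]\le e^{tr}\exp\big(t'\|S^{(i-1)}\|_F^2\big),\qquad t'=t\Big(1+\frac{2et}re^{2tm}\Big).$$
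Here
$$\frac{2et}re^{2tm}\le\frac{e\log r}{4m\,r^{3/4}}\le\frac1{3m}.$$
Apply this bound for $i=m,\dots,1$, starting from $t=u/(mr)$. The parameter never exceeds $e^{1/3}u/(mr)\le2u/(mr)$, and the factors $e^{tr}$ multiply to at most $e^{2u}$. □

### 4.5. Proof of Theorem 3

Constants may now depend on $\kappa$ and $g_0$, but not on $C_*$. Put $\rho=C_*\rho_n(\beta)$ and $T=n\rho^2$.

**4.5.1. Construction of the alternatives.** Fix a nonzero smooth function $0\le\omega\le1$ with support in $(0,1)$. Let $r$ be an integer, $\delta\in[1/(16r),1/(8r)]$ and $t_0\in[1/4,3/8]$. For $1\le a\le r$ put
$$u_a(t)=\omega\Big(\frac{t-t_0}\delta-2a+2\Big)-\omega\Big(\frac{t-t_0}\delta-2a+1\Big).$$
These functions have disjoint supports in $[1/4,3/4]$, zero integrals, and squared norms $2\delta\|\omega\|_2^2\asymp1/r$. For a nonzero array $\theta$ with entries in $\{-1,0,1\}$, indexed by $\mathbf a\in\{1,\dots,r\}^d$, define
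$$F_\theta(x)=g(x)+\sigma\sum_{\mathbf a}\theta_{\mathbf a}\prod_{j=1}^du_{a_j}(x_j).$$
Choose $\sigma>0$ so that $\|F_\theta-g\|_2=\rho$. Then $\sigma^2\asymp\rho^2r^d/\|\theta\|_2^2$.

The perturbation is bounded by $\sigma$, has Hölder constant at most $C\sigma\delta^{-\beta}$, and has zero marginals. Hence there is $c_0>0$ such that, if $\sigma\le c_0r^{-\beta}$, then $F_\theta\in\Sigma(\kappa)$ and the product of its marginals is $g$.

Put $\bar r=\lfloor c_1\rho^{-1/\beta}\rfloor$. We use two kinds of arrays:

- *full arrays*, with $r=\bar r$ and independent uniform signs $\theta_{\mathbf a}$;
- the *diagonal array*, with $r=\lfloor\bar r^{\beta/(4\beta+d)}\rfloor$ and $\theta_{\mathbf a}=\mathbf 1\{a_1=\dots=a_d\}$.

In the first case $\sigma\le C\rho$. In the second $\sigma\le C\rho r^{(d-1)/2}$ and $r^{\beta+d}\le\bar r^\beta$. In both cases $\sigma\le Cc_1^\beta r^{-\beta}$, and we fix $c_1$ so that $\sigma\le c_0r^{-\beta}$. Since $\rho_n\le1$, a small $C_*$ ensures that $\bar r\ge\rho_n^{-1/\beta}$ and that $r$ exceeds any prescribed constant.

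**4.5.2. Random relabellings.** Suppose $k\ge8r$. Take $m=\lfloor k/(8r)\rfloor$, $\delta=m/k$ and $t_0=\lceil k/4\rceil/k$. Each of the two bumps of $u_a$ then occupies $m$ pieces. Name them $(a,+,i)$ and $(a,-,i)$, $1\le i\le m$, from left to right. Let $e_{a,i}$ be the restriction of $u_a$ to the pieces $(a,\pm,i)$. These functions are orthogonal, and $\|e_{a,i}\|_2^2=2v_i/k$ with $v_i\in[0,1]$ independent of $a$.

Given signed permutation matrices $P_1,\dots,P_m$, define a permutation $\tau_j$ of the pieces as follows. When $P_i(a',a)\ne0$, it sends the pair $(a',\pm,i)$ onto the pair $(a,\pm,i)$, exchanging the two signs if the entry is $-1$. It fixes all other pieces. Then
$$e_{a,i}\circ\tau_j=\sum_{a'}P_i(a',a)\,e_{a',i}.$$
Draw the matrices uniformly, independently for all $i$ and all axes, and independently of $\theta$. Only pieces inside $[1/4,3/4]$ move, so $g\circ\tau=g$. Thus $f=F_\theta\circ\tau$ belongs to $\Sigma_k(\kappa)$, with $f_0=g$ and $\|f-f_0\|_2=\rho$.

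For two independent relabellings $\tau,\tau'$, put $G_j(a,b)=\langle u_a\circ\tau_j,u_b\circ\tau_j'\rangle$. Then
$$G_j=\frac2kS_j,\qquad S_j=\sum_iv_iP_i^{\top}P_i',$$
where the matrices are those of axis $j$. The $S_j$ are independent and distributed as in Lemma 3(ii). Let $\zeta_j$ be the corresponding variables and $\zeta_*=\max_j\zeta_j$. From $m\le k/(8r)$ we get
$$\|G_j\|_{\rm op}\le1/r,\qquad\|G_j\|_F^2\le\zeta_j/k,\qquad\zeta_j\le k/r.\tag{8}$$

**4.5.3. Reduction to a second moment.** For a random alternative $f$, with or without relabelling, let $Z$ be the likelihood ratio of the mixture of the $\mathbb P_f$ with respect to $\mathbb P_g$. With $f'$ an independent copy of $f$,
$$\mathbb E_gZ^2=\mathbb E\Big(1+\frac{\langle f-g,f'-g\rangle}{g_0}\Big)^n\le\mathbb Ee^{O},\qquad O=\frac n{g_0}\langle f-g,f'-g\rangle.$$
It suffices to prove
$$\mathbb Ee^O\le e^{\ell/2}.\tag{9}$$
Indeed, the average power of a level-$\alpha$ test is then $\mathbb E_gZ\Delta\le(\alpha e^{\ell/2})^{1/2}=\alpha^{1/4}$.

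For relabelled alternatives we use the following criterion. Put $u_0=(r\log r)/32$. Suppose that $\mathbb Ee^O\le\mathbb Ee^V$, where
$$V\le\ell/4\ \text{ on }\{\zeta_*\le5\},\qquad V\le u_0\zeta_*\ \text{ everywhere}.\tag{10}$$
By Lemma 3(ii),
$$\mathbb Ee^V\le e^{\ell/4}+\sum_j\mathbb Ee^{2u_0\zeta_j-5u_0}\le e^{\ell/4}+de^{-u_0}.$$
Since $\ell\ge\log2$, this gives (9) when $r$ is large.

**4.5.4. Proof of the result.** Let $\varepsilon>0$ be a small constant. We claim that, for small $C_*$, at least one of the following holds:
$$T\le\varepsilon\max\big\{\sqrt{\bar r^d\ell},\ \ell\big\},\tag{11}$$
$$k\ge8\bar r,\qquad T\le\varepsilon\sqrt{k^d\ell},\qquad T\le\varepsilon\max\big\{\sqrt{\bar r^dk\log\bar r},\ k\log\bar r\big\}.\tag{12}$$
If $\rho_n=\varphi_\beta(\ell)$, then (11) follows from (3). Otherwise $\rho_n\le\chi$ and $\rho_n\le\varphi_\beta(K)$. If $k<8\bar r$, the first of these inequalities gives (11). If $k\ge8\bar r$, it gives the middle inequality in (12). Also $K/n\le2\sqrt{k/n}$ and
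$$\bar r^{-\beta}\le\rho_n\le\varphi_\beta(K)\le(K/n)^{2\beta/(4\beta+d)}.$$
Hence $K\le Ck\log\bar r$, and (3) gives the last inequality in (12). This proves the claim.

*Case 1: (11) holds.* Use full arrays without relabelling, with $\delta=1/(8r)$ and $t_0=1/4$. This is Ingster's construction. We have $O=(T/g_0)r^{-d}\sum\theta_{\mathbf a}\theta'_{\mathbf a}$, so
$$\mathbb Ee^O=\cosh\Big(\frac T{g_0r^d}\Big)^{r^d}\le\exp\min\Big\{\frac{T^2}{2g_0^2r^d},\frac T{g_0}\Big\}.$$
For small $\varepsilon$ this proves (9).

*Case 2: (12) holds and $k\log\bar r\le\bar r^d$.* Use relabelled full arrays, so that $r=\bar r$ and
$$T\le\varepsilon\sqrt{r^dk\log r}\le\varepsilon r^d.$$
Now $O=\theta^\top\Gamma\theta'$ with $\Gamma=(n\sigma^2/g_0)\,G_1\otimes\dots\otimes G_d$ and $n\sigma^2\le CT$. By (8), $\|\Gamma\|_{\rm op}\le CT/r^d\le1/2$.

Let $\mathcal N$ be a standard Gaussian vector, and condition on $\Gamma$. Using $\cosh z\le e^{z^2/2}$ twice,
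$$\mathbb Ee^{\theta^\top\Gamma\theta'}\le\mathbb Ee^{\|\Gamma\theta'\|^2/2}=\mathbb Ee^{\mathcal N^\top\Gamma\theta'}\le\mathbb Ee^{\|\Gamma^\top\mathcal N\|^2/2}=\det(I-\Gamma\Gamma^\top)^{-1/2}\le e^{\|\Gamma\|_F^2}.$$
So we may take
$$V=\|\Gamma\|_F^2\le CT^2k^{-d}\prod_j\zeta_j.$$
On $\{\zeta_*\le5\}$ this is at most $C\varepsilon^2\ell$. In general, (8) gives
$$V\le\frac{CT^2}{kr^{d-1}}\,\zeta_*\le C\varepsilon^2(r\log r)\,\zeta_*.$$
Thus (10) holds for small $\varepsilon$.

*Case 3: (12) holds and $k\log\bar r>\bar r^d$.* The operator norm in Case 2 may now be large, so we use the relabelled diagonal array. Here $k\ge\bar r\ge r^4$ and $T\le\varepsilon k\log\bar r\le C\varepsilon k\log r$. We have
$$O=\frac{n\sigma^2}{g_0}\sum_{a,b}\prod_{j=1}^dG_j(a,b)=\langle B,S_d\rangle,$$
where $B$ depends only on $S_1,\dots,S_{d-1}$. Since $\sigma^2\le C\rho^2r^{d-1}$,
$$|B(a,b)|\le s\prod_{j<d}|rG_j(a,b)|,\qquad s=CT/k.$$
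For small $\varepsilon$ we have $s\le\frac12\log r$. Condition on $B$ and apply Lemma 3(i) to each of the $m\le k/(8r)$ summands of $S_d$. This shows that we may take
$$V=kr^{-2}e^{|B|_\infty}\|B\|_F^2.$$

By (8), the entries of $rG_j$ have modulus at most 1, and $\|rG_j\|_F^2\le r^2\zeta_j/k$. For large $r$ it follows that
$$V\le s^2e^s\zeta_1\le\tfrac14\sqrt r\,(\log r)^2\zeta_*\le u_0\zeta_*.$$
On $\{\zeta_*\le5\}$ we have $\|rG_j\|_F^2\le5r^2/k\le5/r^2$. Therefore $|B|_\infty\le1$ and $\|B\|_F^2\le s^2(5r^2/k)^{d-1}$, which give
$$V\le5e\,s^2(5r^2/k)^{d-2}.$$
If $d=2$, the bound $T\le\varepsilon k\sqrt\ell$ in (12) yields $V\le C\varepsilon^2\ell$. If $d>2$, then $V\le C(\log r)^2/r^2$. In both cases $V\le\ell/4$ for small $\varepsilon$ and large $r$, so (10) holds.

Choose first $\varepsilon$ and then $C_*$ small enough for all three cases. This proves (9) and the theorem. □

### 4.6. Proof of the Corollaries

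In Corollary 1, the rate (1) is of order $h_n^\beta$. By Theorems 2 and 3 it is attainable exactly when $\rho_n=O(h_n^\beta)$. Now $\varphi_\beta(\ell)=O(h_n^\beta)$ is equivalent to $\ell=O(n^{d/(2\beta+d)})$. Further, $\chi=(kh_n)^{d/4}h_n^\beta$, and $\varphi_\beta(K)/\varphi_\beta(\ell)$ lies between $(K/\ell)^{\beta/(4\beta+d)}$ and $(K/\ell)^{1/2}$. Substituting in (2) gives the criterion.

In Corollary 2 we have $K\asymp k\log n$. Up to logarithms, the four entries of the table are $n^{-\vartheta}$ with
$$\vartheta=\frac{2\beta}{4\beta+d},\qquad\frac{2-ad}4,\qquad\frac{\beta(2-a)}{4\beta+d},\qquad\frac{1-a}2.$$
Consecutive exponents coincide at $a_1$, $a_2$ and $a_3$ respectively. For $d>2$ these points are in increasing order, and (2) selects the stated entries. For $d=2$ we have $\chi^2=k\sqrt\ell/n\le CK/n\le C\varphi_\beta(K)^2$, so the minimum in (2) is always of order $\chi$. □
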